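\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[top=3cm,bottom=2cm]{geometry}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\J}{\mathscr J}
\newcommand{\F}{\mathscr F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal Control of the Multidimensional Stefan Problem\\
Is NP-Hard Below the Latent Heat Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational complexity of steering the multiphase Stefan problem,
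in dimension $d\ge2$, to a prescribed final temperature. The control is a heat
source bounded by $R$ which acts on the whole domain during the time $T$. One
phase transition is assumed to occur at the boundary temperature zero, with
latent heat $\nu$. If $RT<\nu/2$, every bounded Lipschitz domain carries a
smooth, arbitrarily small initial temperature for which it is NP-hard to
distinguish exactly reachable targets from targets whose optimal cost exceeds an
inverse polynomial. If $\nu/2\le RT<\nu$, the same holds along a fixed sequence
of domains and initial temperatures. For small data the threshold $\nu$ is
sharp: if $RT>\nu$, every small target is reachable. In the whole plane, for
$RT<\nu/2$ and a suitable periodic initial temperature, reachability of periodic
targets is undecidable, and some periodic targets are reached only by controls
with no period.
\end{abstract}

{\bf Key words}: optimal control, Stefan problem, singular PDE, NP-hardness,
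undecidability, obstacle problem.

{\bf AMS subject classifications}: 35R35, 35Q93, 49J20, 68Q17, 80A22, 93B03

\section{Introduction}

\subsection{Optimal Control Problem}

Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and put
$D=\Omega\times(0,T]$. In the formulation of Oleinik \cite{Ol}, the temperature
$v$ in the multiphase Stefan problem satisfies
\begin{equation}\label{pde}
\frac{\partial\beta(v)}{\partial t}-\Delta v\ni f\ \text{ in }D,\qquad
v(\cdot,0)=\Phi,\qquad v=0\ \text{ on }\partial\Omega\times(0,T].
\end{equation}
The maximal monotone graph $\beta$ has finitely many jumps. On each of the
remaining intervals it is Lipschitz, with $\beta'\ge\bar b>0$. Throughout the
paper we assume that
\begin{equation}\label{jump}
\beta(0)\ \text{ is an interval of length }\ \nu>0.
\end{equation}
The classical two-phase problem for water and ice, with latent heat $\nu$, is
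the main example. Given a target $\Gamma$, \emph{Problem $\mathcal I$} is to
minimize
\[
\J(f)=\|v(\cdot,T;f)-\Gamma\|^2_{L_2(\Omega)}\quad\text{over}\quad
\F^R=\{f:\|f\|_{L_\infty(D)}\le R\}.
\]
We write $\J_*$ for the optimal value and $\F_*$ for the set of optimal
controls. The target is \emph{reachable} if $\J(f)=0$ for some $f\in\F^R$.

Abdulla and Poggi \cite{AP} proved that $\F_*\ne\emptyset$ and that finite
difference versions of Problem $\mathcal I$ converge with respect to functional
and control. Abdulla and Cosgrove \cite{AC} extended this to general second
order operators, with effective numerical methods as the ultimate aim. Both
convergence theorems require that the discrete problems be minimized globally,
up to a vanishing error. For linear $\beta$ this is a convex task. The question
addressed here is whether it can be done efficiently, by this or any other
discretization, in the presence of a phase change.

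The forward problem suggests a positive answer. It is scalar, order preserving
and contractive in $L_1$, and the control acts everywhere. Gradient methods work
in numerical examples \cite{HZ}, and local controllability results are available
in one dimension \cite{AFLS,CSSV}. We prove that, unless P$=$NP, the answer is
negative already for the Laplacian and for arbitrarily small smooth data.

Hardness theorems are well known for nonlinear control systems whose dimension
and dynamics are part of the input \cite{So,BT}. Closer to our setting are the
NP-hardness of the discrete Mumford--Shah problem \cite{AW}, the simulation of
circuits by internal DLA, a particle analogue of melting \cite{MM}, and the
Turing complete Euler flows of \cite{CMPP}, which use an adapted metric. We know
of no earlier lower bound for Problem $\mathcal I$. In
Theorem~\ref{main} the equation has constant coefficients, the domain, the
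initial state and the constraints are fixed, and the target is the only input.

The mechanism is as follows. A Boolean variable is a small \emph{room} in which
water and ice lie side by side. Almost full heating drives the melting front to
one exit of the room, and almost full cooling drives the freezing front to the
other. No admissible control does both. A clause is a thin branched \emph{pipe}
which the control can only just melt. It produces no heat of its own, but
transmits heat from any exit that the front has reached. At its center lies a
grain of ice which the target requires to be melted. Clauses of negated
variables are obtained by interchanging the phases.

\subsection{Weak Solution of the Singular PDE}

\begin{definition}
Let $G$ be a bounded Lipschitz domain, and let $e_0$ and $f$ be bounded. A
\emph{weak solution} is a bounded enthalpy $e\in C([0,T];L_1(G))$ with
$e(0)=e_0$, such that $v=\beta^{-1}(e)\in L_2(0,T;H_0^1(G))$ and
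$e_t=\Delta v+f$ in distributions. For $G=\R^2$ we use $L_{1,loc}$ and
$H^1_{loc}$ instead.
\end{definition}

Weak solutions exist, are unique, and obey the \emph{comparison principle}: if
$e_0\le\tilde e_0$ and $f\le\tilde f$, then $e\le\tilde e$; see \cite{Ca}. In
$\R^2$ one multiplies the local inequality
$\partial_t(e-\tilde e)^+\le\Delta(v-\tilde v)^++(f-\tilde f)^+$ of \cite{Ca} by
$\exp(-\sqrt{1+|x|^2})$ and applies Gronwall's lemma, using that $\beta^{-1}$ is
Lipschitz. Existence follows there by exhaustion with disks.

As in \cite{AC}, our initial temperatures avoid the jump points of $\beta$
almost everywhere, so that $e_0=\beta(\Phi)$ is well defined. On bounded domains
our solution then coincides, by uniqueness, with the $W_2^{1,1}$ solution of
\cite{AC}.

\subsection{Discrete Form of the Data}

Put $\varphi(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$, and $\varphi=0$ elsewhere. An
\emph{elementary target} is a finite sum
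\[
\Gamma(x)=\sum_i a_i\,\varphi\Big(\frac{x-y_i}{r_i}\Big)
\]
with rational $a_i,y_i,r_i$ and disjoint supports in $\Omega$. Its \emph{size}
is the length of the list of these numbers. A \emph{periodic elementary target}
in $\R^2$ is such a list repeated along a given rational lattice. A \emph{grid
control} is an element of $\F^R$ given by its rational values on the cells of a
uniform grid with rational spatial step. A \emph{formula} is a Boolean formula
in conjunctive normal form. Its size $N$ is the number of variables plus the
number of clauses.

\subsection{Main Results}

Fix $d\ge2$, a graph $\beta$ as above satisfying \eqref{jump}, an integer
$p\ge2$ and $\ep>0$. Put $\mu=4p+2d$.

\begin{theorem}\label{main}
Let $RT<\nu/2$ and let $\Omega$ be any bounded Lipschitz domain. There are
$c,\sigma>0$ and $\Phi\in C^\infty(\overline\Omega)$ with
\begin{equation}\label{phi}
\Phi|_{\partial\Omega}=0,\qquad\|\Phi\|_{C^p}\le\ep,\qquad|\{\Phi=0\}|=0,
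\end{equation}
and a polynomial time algorithm which converts a formula $\mathsf F$ of size $N$
into an elementary target $\Gamma$ with $\|\Gamma\|_{C^p}\le\ep$, and a rational
cube $K_i$ for each variable, such that:
\begin{enumerate}[(a)]
\item If $\mathsf F$ is satisfiable, then $\Gamma$ is reachable.
\item If $\mathsf F$ is not satisfiable, then $\J_*\ge cN^{-\mu}$. This remains
true when $T$ is replaced by any $T'\le(1+\sigma)T$.
\item If $f\in\F^R$ and $\J(f)<cN^{-\mu}$, then $\mathsf F$ is satisfied by
making the $i$-th variable true exactly when $\int_0^T\!\int_{K_i}f>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sharp}
\begin{enumerate}[(a)]
\item Let $\nu/2\le RT<\nu$. There are Lipschitz domains $\Omega_k$ in the unit
ball and smooth $\Phi_k$ satisfying \eqref{phi} on $\Omega_k$, such that
Theorem~\ref{main} holds when formulas of size $N$ are posed on
$(\Omega_k,\Phi_k)$ with $k=\lceil\log_2N\rceil$.
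\item Let $RT>\nu$. There is $\ep_*>0$, independent of $\Omega$, such that
$\Gamma$ is reachable whenever $\Phi$ and $\Gamma$ vanish on $\partial\Omega$,
have $C^2$ norm at most $\ep_*$, and $|\{\Phi=0\}|=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Consider the setting of Theorem~\ref{main}, or that of Theorem~\ref{sharp}(a)
with $k$ added to the input. Unless {\rm P}$=${\rm NP}, no algorithm does any of
the following for all elementary targets with $\|\Gamma\|_{C^p}\le\ep$.
\begin{enumerate}[(i)]
\item Compute $\J_*$ with error $\alpha$, in time polynomial in $1/\alpha$ and
the size of the input.
\item Find a grid control with $\J(f)\le\J_*+\alpha$ in such time, even when the
target is known to be reachable.
\item In polynomial time, approximate $\J_*$ within a constant factor, or the
least time needed to reach $\Gamma$ within a factor smaller than $1+\sigma$.
\end{enumerate}
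Under the Exponential Time Hypothesis, (i) and (ii) cannot be done in time
$\exp(o(\alpha^{-1/\mu}))$ times a polynomial in the size of the input.
\end{corollary}

Thus, unless P$=$NP, no discretization of Problem $\mathcal I$ has both an
algebraic rate of convergence and discrete problems that can be set up and
solved in polynomial time. The next two results need no hypothesis from
complexity theory.

\begin{theorem}\label{cantor}
In the setting of Theorem~\ref{main} there is a reachable
$\Gamma\in C_c^\infty(\Omega)$ with $\|\Gamma\|_{C^p}\le\ep$ for which $\F_*$,
with the weak topology of $L_2(D)$, has uncountably many connected components.
\end{theorem}

\begin{theorem}\label{plane}
Let $\Omega=\R^2$ and $RT<\nu/2$. There is a smooth doubly periodic $\Phi$, with
$\|\Phi\|_{C^p}\le\ep$ and $|\{\Phi=0\}|=0$, such that:
\begin{enumerate}[(a)]
\item No algorithm decides whether a periodic elementary target is reachable.
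\item Some periodic elementary target is reachable, but only by controls that
are invariant under no nonzero spatial translation.
\end{enumerate}
\end{theorem}

These are worst case results, and our initial temperatures change sign on fine
scales. Nothing is claimed for $d=1$, for $RT=\nu$, or for large data when
$RT>\nu$.

\section{Preliminary Results}

Subtract from $e$ the midpoint of $\beta(0)$, and divide $t,e,v,f$ by
$T,RT,R,R$ respectively. From now on
\[
R=T=1,\qquad\beta(0)=[-\lambda,\lambda],
\]
where $\lambda$ is the original ratio $\nu/(2RT)$. For some $y_0>0$ we have
$\beta(y)=\lambda\sign y+b(y)$ when $0<|y|\le y_0$, where $b(0)=0$ and $b$ is
increasing with Lipschitz constant $B$. Changing the signs of $e,v,f$ preserves
all our assumptions.

Call $g\in C^2(\overline\Omega)$ \emph{$\sigma$-small} if it vanishes on
$\partial\Omega$ and
\[
\|g\|_\infty\le y_0,\qquad B\|g\|_\infty/\sigma+\|\Delta g\|_\infty\le1.
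\]
For such $g$, let $|\tilde e(x)|\le\lambda$ with $\tilde e=\lambda\sign g$ where
$g\ne0$. Let $\zeta(t)$ pass linearly from $0$ to $1$, or from $1$ to $0$, in
time $\sigma$. Then
\begin{equation}\label{ramp}
v=\zeta g,\qquad e=\tilde e+b(\zeta g),\qquad
f=\partial_tb(\zeta g)-\zeta\Delta g
\end{equation}
is a weak solution with $|f|\le1$.

The next lemma is the transformation of Duvaut \cite{Du}.

\begin{lemma}\label{duvaut}
Let $e$ be a weak solution in $G$ with $e(t_0)\ge-\lambda$ and $f\ge0$ on
$(t_0,t_1)$. Then $v\ge0$ and $e(t)\ge\min(e(s),\lambda)$ for
$t_0\le s\le t\le t_1$. The function $W=\int_{t_0}^{t_1}v\,dt$ is bounded and
continuous on $\overline G$, vanishes on $\partial G$, and
\[
-\Delta W=e(t_0)+\int_{t_0}^{t_1}f\,dt-e(t_1),\qquad
e(t_1)\ge\lambda\ \text{ a.e. on }\{W>0\}.
\]
\end{lemma}
\begin{proof}
Any function of $x$ with values in $[-\lambda,\lambda]$ is a stationary solution
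with zero source. Compare $e$ first with $-\lambda$ and then with
$\min(e(s),\lambda)$. Integration in time gives the equation for $W$, and hence
its continuity. If $W(x)>0$, then $e(x,s)>\lambda$ for a set of $s$ of positive
measure, which gives the last claim.
\end{proof}

Let $q$ be bounded. A continuous $z\ge0$ is a \emph{$q$-subsolution} if
$-\Delta z\le q$ in the open set $\{z>0\}$. A continuous $Z\ge0$ is a
\emph{$q$-supersolution} if $-\Delta Z\ge q$. We use the following facts about
the obstacle problem \cite{Fr}.
\begin{enumerate}[(O1)]
\item If $z$ and $Z$ are a sub- and a supersolution in a bounded open set and
$z\le Z$ on its boundary, then $z\le Z$ inside. Indeed, $z-Z$ is subharmonic
where it is positive.
\item If $c>0$, $z$ is a $(-c)$-subsolution in $B_r(x)$, and $z\le cr^2/(2d)$
there, then $z(x)=0$. This is (O1) with $Z=c|\cdot-x|^2/(2d)$.
\item In a bounded Lipschitz domain $G$ there is exactly one function $w_G[q]$
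which is both a sub- and a supersolution and vanishes on $\partial G$. It is
$C^1$ in $G$ and increases with $q$ and $G$. If $q_n\to q$ weakly-$*$ in
$L_\infty$, then $w_G[q_n]\to w_G[q]$ uniformly.
\item Suppose that $u\ge0$ and $\Delta u=c\one_{\{u>0\}}$ near
$y\in\partial\{u>0\}$, with a constant $c>0$. If $\{u=0\}$ has positive density
at $y$, then $\{u>0\}$ is a smooth domain near $y$ \cite{Caf,KN}.
\end{enumerate}

We next fix one infinite formula which contains all others. Let $\mathsf U$ have
the variables $X_{ij},Y_{ij}$, $(i,j)\in\Z^2$, and at each position $(i,j)$ the
clauses
\begin{gather*}
Y_{ij},\qquad\overline Y_{ij},\qquad
Y_{ij}\vee X_{ij}\vee\overline Y_{i+1,j},\qquad
Y_{ij}\vee\overline X_{ij}\vee\overline Y_{i+1,j},\\
X_{ij}=X_{i,j+1},\qquad Y_{ij}=Y_{i+1,j},\qquad X_{ij}=Y_{ij}.
\end{gather*}
Each equality stands for two clauses.

\begin{lemma}\label{universal}
\begin{enumerate}[(a)]
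\item From a formula $\mathsf F$ of size $N$ with $n$ variables one can compute
in polynomial time a set $S\subset\mathsf U$, with positions in $[1,N]^2$, such
that values of $X_{11},\dots,X_{n1}$ extend to an assignment satisfying $S$ if
and only if they satisfy $\mathsf F$.
\item From a finite set of Wang tiles one can compute a set $S\subset\mathsf U$,
invariant under a subgroup $\Lambda\subset\Z^2$ of finite index, which is
satisfiable if and only if the tiles tile the plane. A satisfying assignment
with a nonzero period in $\Lambda$ gives a tiling with a nonzero period.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that no clause contains a variable twice. Use the equalities
to make $X_{ij}$ independent of $j$ in the rows under consideration. For the
$j$-th clause select $\overline Y_{1j}$ and $Y_{n+1,j}$. For $1\le i\le n$
select the ternary clause with the appropriate literal if the $i$-th variable
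occurs, and select $Y_{ij}=Y_{i+1,j}$ if it does not. Along the row $Y$ must
pass from false to true, and it can do so exactly at a true literal.

(b) For $n$ tiles take variables $t_a(\xi)$, $1\le a\le n$, $\xi\in\Z^2$. Impose
$\bigvee_at_a(\xi)$, and $\overline t_a(\xi)\vee\overline t_b(\xi+\mathbf e_i)$
whenever the tiles $a,b$ do not match in direction $i$. Every tiling satisfies
these clauses. Conversely, choosing at each $\xi$ the least $a$ with $t_a(\xi)$
true gives a tiling.

Let $n'$ be the number of clauses per $\xi$. Cut $\Z^2$ into boxes of width
$3n+1$ and height $2n+n'$, indexed by $\xi$. Make $X$ constant on each of the
columns $1,\dots,2n$ of a box, and let column $a$ carry $t_a(\xi)$. Two columns
can be tied along a row by a chain of equalities for $Y$, with $X=Y$ at its two
ends. Along row $a$, tie column $n+a$ of box $\xi$ to column $a$ of box
$\xi+\mathbf e_1$. Along row $n+a$, tie columns $a$ and $2n+a$ of each box. Make
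$X$ constant on column $2n+a$ from row $n+a+1$ of box $\xi$ to row $n+a$ of box
$\xi+\mathbf e_2$. In the top $n'$ rows of box $\xi$, the columns now carry all
of $t_a(\xi)$, $t_a(\xi+\mathbf e_1)$ and $t_a(\xi+\mathbf e_2)$. Impose the
clauses there as in (a).
\end{proof}

A \emph{ring} is a set of variables $X_1,\dots,X_{2n}$, $n\ge2$, with the $2n$
clauses
\[
X_{2i-1}\vee X_{2i},\qquad\overline X_{2i}\vee\overline X_{2i+1}
\qquad(1\le i\le n,\ X_{2n+1}=X_1).
\]
These form a cycle of implications, so exactly the two alternating assignments
satisfy them. Each literal lies in exactly one of the clauses. Therefore
\begin{equation}\label{ring}
\parbox{0.8\textwidth}{a consistent set of literals which meets every clause of
a ring contains a literal of every variable of that ring.}
\end{equation}
The following is a periodic version of standard reductions for planar formulas
\cite{Li,BK}.

\begin{lemma}\label{planar}
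There is a $\Z^2$-periodic formula $\mathsf V$, with finitely many variables and
clauses per period, whose variables include those of $\mathsf U$. It consists of
a clause $\gamma'$ for each $\gamma\in\mathsf U$ and of auxiliary clauses, and
has these properties.
\begin{enumerate}[(a)]
\item The literals of each clause $\gamma$ are all unnegated $(s_\gamma=1)$ or
all negated $(s_\gamma=-1)$. Each variable belongs to a ring of auxiliary
clauses.
\item Join each literal to its negation and to the clauses containing it. The
resulting graph is connected and has a periodic plane drawing without crossings.
\item Every assignment of the variables of $\mathsf U$ extends to one satisfying
all auxiliary clauses. For some $L_0$, the clauses $\gamma$ and $\gamma'$ have
the same value under every assignment that satisfies the auxiliary clauses
within distance $L_0$ of $\gamma$.
\end{enumerate}
\end{lemma}
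\begin{proof}
Draw the variable--clause incidence graph of $\mathsf U$ periodically, with
finitely many crossings per period, each between two arcs. Lichtenstein
\cite{Li} gives a formula whose incidence graph is connected and can be drawn in
a disk with four terminal variables $a,b,a',b'$ on the boundary, in this order,
such that values of the terminals extend to a satisfying assignment exactly when
$a=a'$ and $b=b'$. Insert a copy at every crossing. Along each original edge,
link the variable and the successive copies by equalities, and let the clause
use the last terminal. The incidence graph is now plane.

Replace each variable $X$ of degree $k$ by a ring with $n=\max(k,2)$, and
identify $X$ with $X_2$. The graph of the ring in the sense of (b) is a cycle,
which we draw on a small circle around $X$. Number the edges at $X$ cyclically.
In the clause at the end of the $i$-th edge, replace the literal $X$ by
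$X_{2i}$, or the literal $\overline X$ by $X_{2i-1}$. This creates no crossings,
and (a)--(c) follow.
\end{proof}

\section{Estimates for the Obstacle Problem}\label{static}

In this section $\lambda>1/2$. We distinguish Case I, $\lambda>1$, and Case II,
$1/2<\lambda\le1$. We construct a function $m$ with $|m|\le1$, such that
$\lambda m$ will be the local average of the initial enthalpy. The quantity
\[
q=\lambda m+1-\lambda
\]
is the heat left over after full heating and complete melting. We state all
estimates for heating and for clauses with $s_\gamma=1$. They hold for cooling
and $s_\gamma=-1$ with $-m$ in place of $m$, by the same proofs.

\subsection{Rooms}

We define a room $Q$ and a function $m_0$ on it, odd in $x_1$. We put
$q_0=\lambda m_0+1-\lambda$ and $w=w_Q[q_0]$.

In Case I let $\kappa=\lambda-1$, $a=1$ and $Q=(-L,L)^d$. Let $m_0=\sign x_1$ on
$(-1,1)^d$, and $m_0=0$ elsewhere. We take the integer $L$ so large that
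$w_Q[q_0+\kappa/2]$ has compact support in $Q$. This is possible: if $r$ is
chosen so that $(1+\kappa)\one_{B_{\sqrt d}}-\frac\kappa2\one_{B_r}$ has
integral zero, its Newtonian potential is a compactly supported supersolution.

In Case II let $\kappa=2\lambda-1$, $a=0$, $Q=(-L,L)\times(-1,1)^{d-1}$ with an
integer $L>\kappa^{-1/2}$, and $m_0=-\sign x_1$. By (O1), $w\le(1-x_2^2)/2$, and
then $w\le\frac\kappa2((\kappa^{-1/2}-x_1)^+)^2$ for $x_1>0$.

In both cases $q_0=-\kappa$ for $x_1>a$, and $w$ vanishes near the face $x_1=L$.
Put $\kappa_0=\min(\kappa,1)$.

\begin{lemma}\label{room}
There are a rational cube $K\subset Q$ centered at $0$, and a connected open set
$A\subset\{x_1>a\}$ containing $L\mathbf e_1$, such that $A\cap Q$ is connected,
$w>0$ somewhere in $A\cap Q$, and
\[
w_F:=w_Q[q_0-(1-F)\one_K]=0\quad\text{on }A\cap Q
\]
for every $F:K\to[0,1]$ with mean value at most $3/4$.
\end{lemma}
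\begin{proof}
On the box $\{m_0=1\}$ we have $-\Delta w\ge1$, so $w>0$ there. Elsewhere
$q_0<0$. By the maximum principle every component of $H=\{w>0\}$ meets this box,
so $H$ is connected. The points $0$ and $a\mathbf e_1$ lie on faces of the box.
They belong to $H$ by Hopf's lemma, since $\nabla w=0$ at interior zeros of $w$.
Choose a closed cube $K\subset H$ centered at $0$.

We have $w_F\le w$. Near a point of $H$ where equality holds, $w-w_F$ is
superharmonic and hence zero. So equality at one point of $H$ would hold in all
of $H$, and would force $F=1$ on $K$. Thus $w_F<w$ in $H$.

Slide a small ball along the $x_1$-axis, starting with its center at
$L\mathbf e_1$, until it first touches $\overline H$, at a point $y$. If the
radius is small, the swept region lies in $\{x_1>a\}$, and $y\in Q\setminus K$
with $y_1>a$ and $w(y)=0$. Suppose that $y\in\supp w_F$. Since $w_F$ vanishes on
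the touching ball, (O4) shows that $\{w_F>0\}$ is smooth near $y$. In that set,
near $y$, the function $w-w_F$ is positive and harmonic. It vanishes at $y$
together with its gradient, contrary to Hopf's lemma. Hence each $w_F$ vanishes
near $y$.

This neighborhood can be chosen independently of $F$. Otherwise
$w_{F_n}(y_n)>0$ with $y_n\to y$, and we may assume that $F_n\to F$ weakly-$*$.
Then $w_{F_n}\to w_F$ uniformly, and (O2) gives a contradiction. Let $A$ be the
union of the open swept region and a small ball about $y$.
\end{proof}

\subsection{Pipes}

We realize $\mathsf V$ in $\R^d$, periodically with respect to a lattice of
integer translations in the $(x_1,x_2)$-plane.

Each variable $X$ receives an integer translate $Q_X$ of $Q$, and these have
disjoint closures. Let $K_X$, $A_X$ and $A_{\overline X}$ be the corresponding
translates of $K$, of $A$, and of the mirror image of $A$ in $\{x_1=0\}$.

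Each clause $\gamma$ receives a \emph{star}. It consists of a rational center
$y_\gamma$ outside the closed rooms and, for each literal $l\in\gamma$, a
polygonal arc from $y_\gamma$. This arc meets only the room of $l$, enters it
once and perpendicularly to a face, and stays in $A_l$ from then on. It ends at
an interior point where the translate of $w$ (of its mirror image, if $l$ is
negated) is positive. Different stars are disjoint. For $d=2$ we obtain them
from Lemma~\ref{planar}(b): thicken each edge $X\overline X$ to a room, deform
and dilate the drawing periodically, and continue the edges at $l$ side by side
inside $A_l$. For $d\ge3$ general position suffices.

Fix $\delta<1/10$ such that distinct rooms are more than $10\delta$ apart, as
are distinct stars, and as are centers and rooms. We also require that the
$10\delta$-neighborhood of an arc to $l$ meet the closed rooms only in the part
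of $A_l$ lying in the closed room of $l$.

Let $0<2\rho<\eta<\delta$; these numbers are chosen below. The \emph{pipe}
$P_\gamma$ is the $\eta$-neighborhood of the star, and its \emph{branch}
$P_{\gamma,l}$ is that of the arc to $l$. The \emph{grain} is
$\Sigma_\gamma=B_{2\rho}(y_\gamma)$. For small $\eta$, finite unions of rooms
and branches have Lipschitz boundary.

A \emph{block of scale $h$} consists of the pipes of some set of clauses and the
rooms of their variables, transformed by $y\mapsto x_0+hy$. We keep the same
names for the transformed objects, and regard different blocks as having
different variables. Define
\[
m=\begin{cases}
-s_\gamma&\text{on }\Sigma_\gamma,\\
s_\gamma(1-1/\lambda)&\text{on }P_\gamma\setminus\Sigma_\gamma,\\
\text{the copy of }m_0&\text{on the rest of each room},\\
0&\text{elsewhere.}
\end{cases}
\]
If $s_\gamma=1$, then $q=0$ on $P_\gamma\setminus\Sigma_\gamma$ and
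$q=1-2\lambda<0$ on $\Sigma_\gamma$.

For $k\ge1$ choose a finite $\mathsf V_k\subset\mathsf V$ with connected graph,
containing a ring and all clauses within distance $L_0$ of $[1,2^k]^2$. We can
do so with the unit neighborhood of its rooms and pipes inside $B_{L_12^k}$, for
a fixed integer $L_1$. For a small rational $r>0$, the \emph{$k$-th block} is
the image of $\mathsf V_k$ under
\[
y\mapsto r2^{-k}\mathbf e_1+h_ky,\qquad h_k=\frac{r4^{-k}}{4L_1}.
\]
Its $h_k$-neighborhood lies in the ball of radius $r2^{-k}/4$ about
$r2^{-k}\mathbf e_1$, and these balls are disjoint. We use three
\emph{layouts}.
\begin{enumerate}[(L1)]
\item Case I, with $\Omega$ bounded. After a rational translation $0\in\Omega$,
and we take $B_r\subset\Omega$. We use all the blocks $k\ge1$.
\item Case I, with $\Omega=\R^2$. We use all of $\mathsf V$ as one block of
scale $h=r$.
\item Case II. We use the $k$-th block alone, and $\Omega=\Omega_k$ is the union
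of its rooms and pipes.
\end{enumerate}

\begin{lemma}\label{upper}
There are $\tau_0,C_0>0$ such that the following holds for all small $\eta$, all
$\rho$ and $r$, and $0\le\tau\le\tau_0$. Let $0\le F\le1$, and let $z$ be a
bounded $(q-1+F+\tau)$-subsolution in $\R^d$ vanishing outside $\Omega$. Then,
in a block of scale $h$:
\begin{enumerate}[(a)]
\item $z\le\kappa_0\delta^2h^2/(4d)$ at all points outside the rooms and within
distance $h$ of the block.
\item If $s_\gamma=1$ and the mean of $F$ on $K_X$ is at most $3/4$ for every
$X\in\gamma$, then $z\le C_0\tau h^2$ on $P_\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale to $h=1$. Let $P$ be the union of the pipes. We write $o(1)$ for
quantities that tend to zero with $\eta+\tau$, uniformly in everything else.

(a) We show that $z\le o(1)$ outside the rooms.

In Case I let $E\ge0$ be the Newtonian potential of the unit mass at $0$ minus
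$\one_{B_1}/|B_1|$. It is integrable and vanishes outside $B_1$. Let $Z$ be the
sum of $2\lambda E*\one_P$ and of the copies of $w_Q[q_0+\kappa/2]$ in all
rooms. Inserting the pipes changes $q$ by at most $2\lambda\one_P$, so
\[
-\Delta Z\ge q+\frac\kappa2-2\lambda\frac{|P\cap B_1(x)|}{|B_1|}
\ge q+\frac\kappa4 ,
\]
and $Z=o(1)$ outside the rooms. In (L1) we add the correspondingly scaled
functions of all blocks, whose supports are disjoint. For $\tau<\kappa/4$ and
small $\alpha>0$, (O1) on large balls gives $z\le Z+\alpha|x|^2$. Hence
$z\le Z$.

In Case II let $M$ be the supremum of $z$ outside the rooms. We have
$-\Delta z\le2$ in $\{z>0\}$, and therefore in $\R^d$. By (O1),
$z\le M+C\dist(\cdot,\partial Q_X)$ in each room. If $x$ is outside the rooms,
they fill at most half of $B_{\sqrt\eta}(x)$, and the pipes fill a fraction
$o(1)$. So $z$ vanishes on a third of this ball. The mean value inequality gives
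$M\le\frac23(M+C\sqrt\eta)+C\eta$, that is, $M=o(1)$.

(b) Let $X\in\gamma$. Solve $-\Delta u=2\lambda\one_P+\tau$ in $Q_X$ with zero
boundary values; then $0\le u\le o(1)$. By the first step and (O1),
$z\le w_F+u+o(1)$ in $Q_X$. Lemma~\ref{room} now gives $z\le o(1)$ on
$A_X\cap Q_X$. Thus $z\le o(1)$ in the $3\delta$-neighborhood of the star of
$\gamma$. In the part of this neighborhood lying in $\Omega$ we have $q\le0$,
and $q=-\kappa$ outside $P_\gamma$. By (O2), $z=0$ on the boundary of the
$2\delta$-neighborhood. Inside it $z$ is a $\tau$-subsolution, so
$z\le C_0\tau$.
\end{proof}

\begin{lemma}\label{lower}
For each small $\eta$ there are a rational $\rho$ and $\tau_1,c_0>0$,
independent of $r$, such that whenever $s_\gamma=1$ and $X\in\gamma$,
\[
w_{Q_X\cup P_{\gamma,X}}[q-\tau_1]\ge c_0h^2\quad\text{on }\Sigma_\gamma.
\]
\end{lemma}
\begin{proof}
Take $h=1$. Only finitely many configurations occur up to translation. Let
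$\tilde q$ be defined as $q$ but without grains, and put
$u=w_{Q_X\cup P_{\gamma,X}}[\tilde q]$. Then $u\ge w_{Q_X}[\tilde q]$, and by
(O3) the latter tends to the copy of $w$ as $\eta\to0$. So for small $\eta$, $u$
is positive at the end of the arc. In the connected set $P_{\gamma,X}$ we have
$-\Delta u\ge\tilde q=0$. The strong maximum principle gives $u(y_\gamma)>0$.
Now apply (O3) as $\rho,\tau_1\to0$.
\end{proof}

\subsection{The Initial Temperature}\label{constants}

Fix $\eta$ and $\rho$ so that both lemmas hold. Choose $0<\sigma<1/20$, and then
$\ep_1>0$, with
\begin{equation}\label{sigma}
8\sigma\le\min(\tau_0,\tau_1,\kappa_0),\qquad
3C_0\sigma\le\frac{\kappa_0\rho^2}{8d},\qquad
2\ep_1<\min\Big(c_0,\frac{\sigma\delta^2}{2d},\frac{\kappa_0\rho^2}{8d}\Big).
\end{equation}
Let $U$ be any room together with some of the branches entering it. Put
$G=\Omega$ in (L1) and (L3). In (L2) let $G$ be the unit disk with the same
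center as the room. We fix $r$ so small that, for every such $U$, the solution
of
\begin{equation}\label{V}
-\Delta V=\one_U\ \text{in }G,\quad V|_{\partial G}=0,\qquad
\text{satisfies}\quad V\le\min(y_0,\sigma/B).
\end{equation}
In (L2) we also require that $U$ lie in the concentric disk of radius $1/2$ and
that $r<1/2$.

Next choose $\omega$ with $\Delta\omega\le\sigma$ in $\Omega$, and with
$\omega\le\ep_1h^2$ within distance $h$ of every block of scale $h$. In (L1)
take a small positive multiple of $|x|^4$. In (L2) and (L3) take the constant
$\ep_1h^2$.

\begin{lemma}\label{initial}
There are a smooth $\sigma$-small $\Phi$ satisfying \eqref{phi} and a continuous
$\psi$ such that, with $\chi=\sign\Phi$,
\begin{equation}\label{psi}
\lambda\chi=\lambda m-\Delta\psi,\qquad|\psi|\le\omega\qquad\text{in }\Omega.
\end{equation}
In (L2) both functions are periodic.
\end{lemma}
\begin{proof}
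We use coated balls, as in \cite{HS}. The set where $m$ is locally constant and
$\omega>0$ is open and has full measure in $\Omega$. By Vitali's theorem it is
covered, up to a null set, by disjoint balls $D_i$ compactly contained in it,
with radii $r_i$ such that $\lambda r_i^2\le\inf_{D_i}\omega$. On $D_i$ let
$\chi=1$ in the concentric ball of relative volume $(1+m)/2$, and $\chi=-1$ in
the rest. The function $\lambda(\chi-m)\one_{D_i}$ is radial and has integral
zero. Its Newtonian potential $\psi_i$ therefore vanishes outside $D_i$, and
$|\psi_i|\le\lambda r_i^2/d$. Put $\psi=\sum\psi_i$.

Take smooth $\phi_i$, vanishing outside $D_i$, with $\sign\phi_i=\chi$ almost
everywhere in $D_i$. Put $\Phi=\sum a_i\phi_i$, with positive $a_i$ so small
that the series converges in every $C^j$ and has the required bounds. In (L2)
carry out the construction on the torus.
\end{proof}

\section{Proofs of the Main Results}

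For a control $f$ on $(0,T')$ put
\[
I_X(f)=\frac1{|K_X|}\int_0^{T'}\!\!\int_{K_X}f\,dx\,dt.
\]
We say that the literal $X$ is \emph{on} if $I_X>1/4$, and that $\overline X$ is
on if $I_X<-1/4$. The literals that are on form a consistent set. For a clause
in a block of scale $h$ let $\varphi_\gamma(x)=\varphi((x-y_\gamma)/(\rho h))$.
For a set $S$ of clauses of the layout and numbers $a_\gamma>0$, let
\[
\Gamma_S=\sum_{\gamma\in S}s_\gamma a_\gamma\varphi_\gamma .
\]
All the hardness results rest on the following simulation theorem.

\begin{theorem}\label{simulation}
Consider any of the three layouts, with $\Phi$ from Lemma~\ref{initial}.
\begin{enumerate}[(a)]
\item Let $T'\le1+\sigma$ and $|f|\le1$. If no literal of $\gamma$ is on, then
$s_\gamma v(\cdot,T')\le0$ on $\supp\varphi_\gamma$. In particular, if
$\gamma\in S$, then
\begin{equation}\label{gap}
\|v(\cdot,T')-\Gamma_S\|_{L_2}^2\ge a_\gamma^2\|\varphi_\gamma\|_{L_2}^2 .
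\end{equation}
\item Let $\Gamma_S$ be $\sigma$-small. Suppose that literals
$l(\gamma)\in\gamma$, $\gamma\in S$, form a consistent set. Then $\Gamma_S$ is
reached at time $1$ by a control $|f|\le1$ for which all $l(\gamma)$ are on.
\end{enumerate}
Consequently a $\sigma$-small $\Gamma_S$ is reachable if and only if $S$ is
satisfiable.
\end{theorem}

\begin{proof}[Proof of (a)]
By symmetry let $s_\gamma=1$. Put $F=(1+\sigma)^{-1}\int_0^{T'}f^+dt\in[0,1]$.
Since $f^+=(|f|+f)/2$, the mean of $F$ on $K_X$ is at most $5/8$ for each
$X\in\gamma$.

Let $(\bar e,\bar v)$ be the solution with source $f^+$ and initial enthalpy
$\lambda\chi+\sigma\ge\beta(\Phi)$. Then $v\le\bar v$. By Lemma~\ref{duvaut},
$W=\int_0^{T'}\bar v\,dt$ satisfies
\begin{equation}\label{Wsub}
-\Delta W\le\lambda\chi+F-\lambda+2\sigma\quad\text{in }\{W>0\}.
\end{equation}
By \eqref{psi}, the function $(W-\psi-\omega)^+$, extended by zero, is a
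$(q-1+F+3\sigma)$-subsolution. Lemma~\ref{upper}(b) and \eqref{sigma} give
\[
W\le(3C_0\sigma+2\ep_1)h^2\le\kappa_0\rho^2h^2/(4d)\quad\text{on }\Sigma_\gamma.
\]
On $\Sigma_\gamma$ we have $\chi=-1$, so the right side of \eqref{Wsub} is at
most $1-2\lambda+2\sigma\le-\kappa_0/2$. By (O2), $W=0$ on
$B_{\rho h}(y_\gamma)$. Hence $\bar v$ vanishes on this ball at all times,
including $T'$ by continuity.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: preparation.} On $[0,\sigma]$ use \eqref{ramp} with $g=\Phi$ to
arrive at $e=\lambda\chi$. On $[\sigma,2\sigma]$ take $f=-\chi$. This keeps
$v=0$ and leads to
\[
e_1=(\lambda-\sigma)\chi=\theta(\lambda m-\Delta\psi),\qquad
\theta=1-\sigma/\lambda .
\]

For each chosen literal $l$, let $U$ be the union of its room and of the
branches $P_{\gamma,l}$ with $l(\gamma)=l$. Write $U_1$ and $U_2$ for the
neighborhoods of $U$ of widths $\delta h$ and $2\delta h$. Since the chosen
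literals are consistent, the sets $\overline{U_2}$ belonging to different
literals are disjoint. In Steps 2--4 we treat one $U$, in the domain $G$ of
\eqref{V}. By symmetry we assume that $l=X$ is unnegated.

\emph{Step 2: heating stays local.} On $[2\sigma,1-2\sigma]$ let $(e,v)$ be the
solution in $G$ starting from $e_1$, with source $\one_U$. Comparison with the
stationary solutions $e_1$ and $\lambda+b(V)$ gives
\begin{equation}\label{ebounds}
-\lambda+\sigma\le e\le\lambda+b(V)\le\lambda+\sigma .
\end{equation}
Put $W=\int_{2\sigma}^{1-2\sigma}v\,dt$ and $z=(W-\theta\psi-\omega)^+$,
extended by zero. By Lemma~\ref{duvaut},
\begin{equation}\label{zsub}
-\Delta z\le\theta\lambda m+\one_U-\lambda+\sigma\le q-1+\one_U+2\sigma
\quad\text{in }\{z>0\}.
\end{equation}
The set $U_2\setminus U$ meets no room and no grain. There we have
$z\le\kappa_0\delta^2h^2/(4d)$ by Lemma~\ref{upper}(a), and the right side of
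\eqref{zsub} is at most $|\lambda-1|-\lambda+2\sigma\le-\kappa_0/2$. So $z=0$ on
$\partial U_1$ by (O2). The middle term of \eqref{zsub} is nonpositive outside
$U$, so $z=0$ outside $U_1$ by (O1). Thus $W\le2\omega$ outside $U_1$.

Outside $U$, the function $W$ is itself a $(-\sigma)$-subsolution, because
$e_1\le\lambda-\sigma$. By (O2) and \eqref{sigma}, $W=0$ on $\partial U_2$, and
then outside $U_2$. Hence $v=0$ and $e=e_1$ outside $U_2$.

\emph{Step 3: the grains melt.} Put $t_*=1-3\sigma$,
$W_*=\int_{2\sigma}^{t_*}v\,dt$ and $Z=W_*-\theta\psi+\omega\ge0$. By
Lemma~\ref{duvaut} and \eqref{ebounds}, in $U$ we have
\[
-\Delta Z\ge\theta\lambda m+(1-5\sigma)-(\lambda+\sigma)-\sigma\ge q-8\sigma .
\]
Let $l(\gamma)=X$. By (O1) and Lemma~\ref{lower}, $Z\ge c_0h^2$ on
$\Sigma_\gamma$. So $W_*\ge(c_0-2\ep_1)h^2>0$ there, and therefore
$e(t_*)\ge\lambda$ on $\Sigma_\gamma$.

\emph{Step 4: return to zero temperature.} On $[t_*,1-2\sigma]$ let $\hat e$ be
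the solution in $G$ starting from $e(t_*)$, with source $-1$. Put
$\zeta=1-(t-t_*)/\sigma$. The comparison principle gives
\[
\min(e(t_*),\lambda)-(t-t_*)\le\hat e\le\min\big(e,\ \lambda+b(\zeta V)\big).
\]
Indeed, the left side has values in $[-\lambda,\lambda]$ by \eqref{ebounds}, so
it is a solution with source $-1$. The function $\lambda+b(\zeta V)$ is a
solution with source $\partial_tb(\zeta V)+\zeta\one_U\ge-1$, by \eqref{V}.

It follows that at time $1-2\sigma$ the temperature is zero everywhere, and that
$\hat e\ge\lambda-\sigma$ on the grains of Step 3. It also follows that the
temperature of $\hat e$ vanishes outside $U_2$ at all times. We may therefore
replace $\hat e$ by $e_1$, and its source by $0$, outside $U_2$, and still have
a solution.

\emph{Step 5: assembly.} For each $U$ use $e$ up to time $t_*$ and $\hat e$
afterwards. These solutions differ from the stationary state $e_1$ on disjoint
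sets. They combine to a weak solution in $\Omega$ on $[2\sigma,1-2\sigma]$ with
$|f|\le1$. If there are infinitely many of them in (L1), the energy estimate
$\iint|\nabla v|^2\le\iint fv\le y_0|U_2|$ for each shows that the total energy
is finite.

At time $1-2\sigma$ we have $v=0$, and
$\lambda-\sigma\le s_\gamma e\le\lambda$ on $\Sigma_\gamma$ for every
$\gamma\in S$. During $[1-2\sigma,1-\sigma]$ move $e$ linearly to
$s_\gamma\lambda$ on these grains, keeping $v=0$. On $[1-\sigma,1]$ use
\eqref{ramp} with $g=\Gamma_S$. Then $v(\cdot,1)=\Gamma_S$.

In the room of a chosen literal, $f$ equals $\pm1$, with the sign of the
literal, during a time $1-5\sigma$. Since $1-10\sigma>1/4$, the literal is on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and Theorem~\ref{sharp}(a)]
Use (L1) and (L3) respectively. Given $\mathsf F$, let
$k=\lceil\log_2N\rceil$. Let $S$ consist of the following clauses of the $k$-th
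block: all auxiliary ones, and the $\gamma'$ with $\gamma$ in the set of
Lemma~\ref{universal}(a). By Lemma~\ref{planar}(c), $S$ is satisfiable if
$\mathsf F$ is. Conversely, every assignment satisfying $S$ restricts on
$X_{11},\dots,X_{n1}$ to one satisfying $\mathsf F$.

Take $K_i=K_{X_{i1}}$, and $\Gamma=\Gamma_S$ with $a_\gamma=a_0h_k^p$. Here
$a_0$ is fixed, rational in the original units, and so small that $\Gamma$ is
$\sigma$-small and satisfies the $C^p$ bound. The target is built from $O(N^2)$
translates of a fixed finite list of rational points. So it is computed in
polynomial time, and all its numerators and denominators are bounded by a
polynomial in $N$.

Assertion (a) is Theorem~\ref{simulation}(b). Since $h_k$ is comparable to
$N^{-2}$, the right side of \eqref{gap} is at least $cN^{-4p-2d}$. If
$T'\le1+\sigma$ and the cost is smaller than this, then every clause of $S$
contains a literal that is on. The signs of the $I_X$ then define an assignment
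satisfying $S$. This proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
Now $\lambda<1/2$. Put $\sigma=1/2-\lambda$, and choose $\ep_*$ so that $\Phi$
and $\Gamma$ are $\sigma$-small. Use \eqref{ramp} to reach $e=\lambda\sign\Phi$
in time $\sigma$. Move $e$ linearly to $\lambda\sign\Gamma$ in time $2\lambda$,
with $v=0$ and $|f|\le1$. Finish with \eqref{ramp} for $g=\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may take $c$ rational. Put $\alpha=cN^{-\mu}/3$. An algorithm as in (i) or
(iii) distinguishes cases (a) and (b) of Theorem~\ref{main}. Given an algorithm
as in (ii), run it for the allotted time. If it returns a grid control, compute
the signs in Theorem~\ref{main}(c) and test the resulting assignment. In each
case satisfiability is decided in polynomial time. The last running time in the
statement would decide 3-SAT in time $2^{o(N)}$, contrary to the Exponential
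Time Hypothesis and the sparsification lemma \cite{IPZ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cantor}]
In the $k$-th block of (L1) choose a ring and one of its variables $X^{(k)}$.
Let $S$ consist of the clauses of all these rings, with
$a_\gamma=a_0h_k^{p+k}$ in the $k$-th block. For small $a_0$, the target
$\Gamma_S$ is smooth, $\sigma$-small and within the $C^p$ bound. By
Theorem~\ref{simulation}(a) and \eqref{ring}, $|I_{X^{(k)}}|>1/4$ on $\F_*$.
Hence
\[
f\mapsto\big(\sign I_{X^{(k)}}(f)\big)_{k\ge1}
\]
is a weakly continuous map from $\F_*$ to $\{-1,1\}^{\mathbb N}$. It is onto by
Theorem~\ref{simulation}(b), because each ring may be given either of its two
satisfying assignments. The image is uncountable and totally disconnected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{plane}]
Use (L2). Given a set of Wang tiles, let $S$ consist of all auxiliary clauses
and of the $\gamma'$ with $\gamma$ in the set of Lemma~\ref{universal}(b). Take
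all $a_\gamma$ equal to one small constant, rational in the original units. Then
$\Gamma_S$ is a periodic elementary target, computable from the tiles. It is
reachable if and only if they tile the plane. The latter is undecidable by
Berger's theorem \cite{Be}, which proves (a).

For (b) take tiles which tile the plane, but admit no tiling with a nonzero
period \cite{Be,Ro}. Suppose that $f$ reaches $\Gamma_S$ and is invariant under
translation by some $y\ne0$. By \eqref{ring}, $|I_X(f)|>1/4$ for every $X$, and
the signs of these numbers satisfy $S$. Regard $\Lambda$ as a lattice of
translations of $\R^2$. By Dirichlet's approximation theorem there are
$n\in\mathbb N$ and $g\in\Lambda\setminus\{0\}$ with $|ny-g|$ as small as we
please. Since $|f|\le1$ and $f$ has period $ny$, translating $K_X$ by $g$ then
changes $I_X(f)$ by less than $1/2$, for every $X$. So the assignment has period
$g$. By Lemma~\ref{universal}(b) there is a tiling with a nonzero period, a
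contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} U. G. Abdulla and E. Cosgrove, Optimal control of singular
parabolic PDEs modeling multiphase Stefan-type free boundary problems,
arXiv:2006.07426.

\bibitem{AP} U. G. Abdulla and B. Poggi, Optimal Stefan problem, \emph{Calc.
Var. Partial Differential Equations} 59 (2020).

\bibitem{AW} B. Alexeev and R. Ward, On the complexity of Mumford--Shah-type
regularization, viewed as a relaxed sparsity constraint, \emph{IEEE Trans. Image
Process.} 19 (2010).

\bibitem{AFLS} R. K. C. Ara\'ujo, E. Fern\'andez-Cara, J. L\'imaco and D. A.
Souza, Remarks on the control of two-phase Stefan free-boundary problems,
\emph{SIAM J. Control Optim.} 60 (2022).

\bibitem{BK} M. de Berg and A. Khosravi, Optimal binary space partitions for
segments in the plane, \emph{Internat. J. Comput. Geom. Appl.} 22 (2012).

\bibitem{Be} R. Berger, The undecidability of the domino problem, \emph{Mem.
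Amer. Math. Soc.} 66 (1966).

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, A survey of computational
complexity results in systems and control, \emph{Automatica} 36 (2000).

\bibitem{Caf} L. A. Caffarelli, The regularity of free boundaries in higher
dimensions, \emph{Acta Math.} 139 (1977).

\bibitem{CMPP} R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas,
Constructing Turing complete Euler flows in dimension 3, \emph{Proc. Natl. Acad.
Sci. USA} 118 (2021).

\bibitem{Ca} J. Carrillo, Entropy solutions for nonlinear degenerate problems,
\emph{Arch. Ration. Mech. Anal.} 147 (1999).

\bibitem{CSSV} T. C. A. de Carvalho, S. Silva, G. R. de Sousa-Neto and F. de B.
Vieira, Stackelberg--Nash controllability for a multi-objective Stefan problem,
arXiv:2605.00999.

\bibitem{Du} G. Duvaut, R\'esolution d'un probl\`eme de Stefan, \emph{C. R.
Acad. Sci. Paris} 276 (1973).

\bibitem{Fr} A. Friedman, \emph{Variational Principles and Free-Boundary
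Problems}, Wiley, 1982.

\bibitem{HS} Z. Hashin and S. Shtrikman, A variational approach to the theory of
the effective magnetic permeability of multiphase materials, \emph{J. Appl.
Phys.} 33 (1962).

\bibitem{HZ} M. Hinze and S. Ziegenbalg, Optimal control of the free boundary in
a two-phase Stefan problem, \emph{J. Comput. Phys.} 223 (2007).

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have
strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).

\bibitem{KN} D. Kinderlehrer and L. Nirenberg, Regularity in free boundary
problems, \emph{Ann. Scuola Norm. Sup. Pisa} (4) 4 (1977).

\bibitem{Li} D. Lichtenstein, Planar formulae and their uses, \emph{SIAM J.
Comput.} 11 (1982).

\bibitem{MM} C. Moore and J. Machta, Internal diffusion-limited aggregation:
parallel algorithms and complexity, \emph{J. Stat. Phys.} 99 (2000).

\bibitem{Ol} O. A. Oleinik, A method of solution of the general Stefan problem,
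\emph{Soviet Math. Dokl.} 1 (1960).

\bibitem{Ro} R. M. Robinson, Undecidability and nonperiodicity for tilings of
the plane, \emph{Invent. Math.} 12 (1971).

\bibitem{So} E. D. Sontag, Controllability is harder to decide than
accessibility, \emph{SIAM J. Control Optim.} 26 (1988).

\end{thebibliography}

\end{document}
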